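# Four Rounds Suffice: Optimal Communication Edges for Voltage Prediction in Distribution Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Voltages in a radial grid depend on injections many hops away. Wei et al. (2026) showed that on a grid of depth $h$, a linear learner with $O(\log h)$ added links per bus reaches the best linear prediction error using $2\lceil\log_2h\rceil$ message passing rounds. Their result needs a meter at every bus and noise covariance proportional to the load covariance. We obtain the same guarantee with four rounds and $O(\log^*h)$ links per bus, and determine the optimal number of links, up to constant factors, for every fixed number $k\ge2$ of rounds at constant width. Three rounds can require $\Omega(h)$ links per bus, so four is optimal at the original link budget. Below our bounds, even nonlinear networks with finite precision may explain only an arbitrarily small fraction of the predictable voltage variance. The same graphs compute the best linear estimator for arbitrary meter placement and unequal noise under a factor model of the loads. We also bound the number of gradient steps and training snapshots in terms of the conditioning of the loads, with no dependence on grid size or depth.

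## 1 Introduction

Distribution feeders are deep trees, and a graph network that follows only their physical branches needs many layers to collect the measurements that determine a voltage. Added communication edges shorten these routes. Each edge and each layer has a cost, so it matters how many of each are needed.

Wei et al. (2026, Proposition 1) justify such edges under the linear distribution flow (LinDistFlow) model. They link each bus to its ancestors at power-of-two distances and build a learner with $2\lceil\log_2h\rceil$ rounds. They then give an exact formula for its advantage over every linear predictor confined to a physical neighborhood. Their analysis does not show whether the number of rounds or links is necessary. It also excludes missing meters and gives no test error bound.

We address these questions for grids with $N$ nonsource buses and depth $h$. The paper makes four contributions.

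- **Constant round prediction.** The guarantee of Wei et al. holds with two rounds and at most $\log_2(N+1)$ ancestor links per bus, or with four rounds and at most $2\log^*h+6$.
- **Matching lower bounds.** The tradeoff in Table 1 is optimal among all placements of links. The lower bounds cover approximate and nonlinear prediction.
- **General sensing.** With a bounded number of common load factors, the same graphs attain the best linear error for any placement of injection, flow, and voltage meters.
- **Quantitative learning.** A change of parameters removes the topology from the convergence rate. A separate least squares rule gives a test error guarantee.

**Table 1.** Worst-case links per bus for attaining the best linear error. The slowly growing functions $\lambda_j$ and $\alpha$ are defined in Section 3.2.

| Result | Rounds | Links per bus |
|---|---|---|
| Wei et al. (2026) | $2\lceil\log_2h\rceil$ | $O(\log h)$ |
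| This paper | $2$ | $\Theta(\min\{h,\log N\})$ |
| This paper | $3$ | $\Theta(\min\{h,\log\log N\})$ |
| This paper | $4$ or $5$ | $\Theta(\log^*h)$ |
| This paper | $2j$ or $2j+1$, $j\ge2$ | $\Theta(\lambda_j(h))$ |
| This paper | $2\alpha(h)$ | at most $12$ |

## 2 Related Work

**Message passing on power grids.** The closest result is Proposition 1 of Wei et al. (2026). We use their task, their physical comparator, and their splitting of the error gap into a Schur complement term and a gradient descent term. Ravi (2026) proves a locality floor on the number of hops needed by message passing models on power grids. Alon and Yahav (2021) and Di Giovanni et al. (2023) study width and topology as bottlenecks in general graph networks. Okoyomon and Goebel (2026) learn voltage drops branch by branch, which is also the idea of our least squares rule.

**Shortcuts and estimation on trees.** Yao (1982), Chazelle (1987), Alon and Schieber (1987), and Bodlaender et al. (1994) established the inverse Ackermann tradeoff between hops and edges for tree shortcuts. Le et al. (2025) give recent refinements. Our construction uses this classical recursion together with tree contraction (Miller and Reif, 1985). It contracts the upward and downward computations simultaneously, keeps the state of each bus bounded, and yields bounds in terms of depth. Lower bounds for shortcuts concern routes that follow the tree, whereas our messages may take any route.

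Estimation by two sweeps of a tree is also classical (Chou et al., 1994), and Govindarajan et al. (2024) study the associated matrices. Gupta et al. (2023) perform Gaussian tree inference in a number of rounds logarithmic in the diameter, in the different setting of massively parallel computation.

**Bounded depth circuits.** Our lower bounds build on the method of Valiant (1977), Dolev et al. (1983), Pudlák (1994), and Raz and Shpilka (2003). Drucker and Li (2024) make its constants explicit at growing depth. Lemma 8 is a variant of the Raz–Shpilka graph lemma, which we prove in a form that controls the scale it selects. These works concern exact computation. We add hard grids of small depth and an argument that turns the graph lemma into a nearly maximal lower bound on mean squared error.

## 3 Task Overview and Main Results

### 3.1 The Prediction Task

Buses $0,\dots,N$ form a tree of depth $h\ge1$, rooted at the source $0$. Write $\pi(v)$ for the parent of $v$, $S_v$ for its subtree, and $\mathcal P_v$ for the nonroot buses on its root path. The branch above $v$ has resistance $r_v>0$ and reactance $x_v\ge0$. Put $w_v^*=2(r_v,x_v)^{\mathsf T}$.

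Let $z_v\in\mathbb R^2$ be the centered active and reactive injection at $v$. The stacked vector $z$ has covariance $\Sigma\succ0$, with condition number $\kappa$. Under LinDistFlow, the flows $f_v$ and the centered squared voltages $y_v$ satisfy

$$
f_v=\sum_{i\in S_v}z_i,\qquad y_v=y_{\pi(v)}+w_v^{*\mathsf T}f_v,\qquad y_0=0. \tag{1}
$$

Thus $y=M(w^*)z$, where the $(i,j)$ block of $M(w)$ is $\sum_{v\in\mathcal P_i\cap\mathcal P_j}w_v^{\mathsf T}$. The active and reactive parts of $M(w^*)$ are the usual matrices $2\mathbf R$ and $2\mathbf X$.

Bus $v$ observes a centered vector $u_v$. We consider two sensing models.

**Proportional noise (P).** Here $u=z+\epsilon$, where $\epsilon$ is independent of $z$ with covariance $\tau\Sigma$, $\tau\ge0$. The matrix $\Sigma$ is arbitrary. This is the model of Wei et al.

**Local sensing (L).** There are $g\ge0$ common factors $\phi\in\mathbb R^g$, and

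$$
z_v=Z_v\omega_v+\Gamma_v\phi,\qquad u_v=H_v\,(z_v;f_v;y_v;\phi)+\epsilon_v,
$$

with $z_0=0$. The vectors $\phi,\omega_v,\epsilon_v$ are centered and mutually uncorrelated. The covariances of $\phi$ and $\omega_v$ are identities, and that of $\epsilon_v$ is any $\Omega_v\succ0$. The matrices $H_v$ are arbitrary, and $u_v$ may be empty. The model is *power-only* if no $H_v$ involves $y_v$.

Let $\hat z$ be the best linear estimate of $z$ from $u$, and let $\hat\Sigma$ be its covariance. The best linear voltage predictor is $F^*u=M(w^*)\hat z$. The error of a predictor is $\mathbb E\|\hat y-y\|^2$. We write $\nu$ for the error of $F^*$ and $\mathcal E_0=\mathbb E\|y\|^2$ for that of the zero predictor.

Let $\mathcal E_{\rm P}^\star(\ell)$ be the least error of a linear predictor that uses $\ell$ rounds on physical edges, with unlimited width. For bus $i$, let $\mathcal A_i$ index the measurements within $\ell$ hops and $\mathcal U_i$ the rest. With $K=\operatorname{Cov}(u)\succ0$, define

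$$
G_\ell=\sum_iF^*_{i,\mathcal U_i}\left(K_{\mathcal U_i\mathcal U_i}-K_{\mathcal U_i\mathcal A_i}K_{\mathcal A_i\mathcal A_i}^{-1}K_{\mathcal A_i\mathcal U_i}\right)F^{*\mathsf T}_{i,\mathcal U_i}. \tag{2}
$$

Matrix products over an empty index set are zero. Under (P), $G_\ell=C_\ell/(1+\tau)$, where $C_\ell$ is the noiseless quantity in Wei et al.

### 3.2 Message Passing Networks

A communication graph has *$\Lambda$ links per bus* if it adds at most $\Lambda(N+1)$ bidirectional edges to the tree. In a network on this graph, each bus starts with a state computed from its own measurement. In each round it computes a new state from its own and its neighbors' states. Its output is a function of its final state. All maps may depend on the bus and the round.

A *linear network of width $d$* has states in $\mathbb R^d$ and linear maps. A *digital network of width $d$* has $d$-bit states and arbitrary measurable maps. Some limit on width is needed, since otherwise one hub could store all measurements.

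Define

$$
A_1(x)=2^x,\qquad A_j(0)=1,\qquad A_j(x+1)=A_{j-1}(A_j(x))\quad(j\ge2).
$$

These functions are increasing, take powers of two as values, and satisfy $A_j(x+1)\ge2A_j(x)$. In particular, $A_j(x)\ge2^x$. Put

$$
\lambda_j(h)=\min\{x\ge0:A_j(x)\ge h\},\qquad \alpha(h)=\min\{j\ge2:A_j(3)\ge h\}.
$$

Then $\lambda_2=\log^*$, and $\alpha$ is an inverse Ackermann function.

### 3.3 Learning in a Constant Number of Rounds

**Theorem 1 (Constant round communication and voltage prediction).** *For every radial grid and every $k\ge2$, there is a communication graph, depending only on the tree and $k$, with $\Lambda_k$ links per bus, where*

$$
\Lambda_2=\min\{h,\log_2(N+1)\},\qquad \Lambda_3=O(\min\{h,\log\log(N+3)\}),
$$

$$
\Lambda_{2j}=\Lambda_{2j+1}=2\lambda_j(h)+6\qquad(j\ge2).
$$

*For $k\ne3$, every link joins a bus to an ancestor. Set $m=2$ under (P) and $m=g+4$ under (L).*

*(a) For every $w$, a linear network on this graph with $k$ rounds and width $4km+1$ computes $M(w)\hat z$ exactly. In particular, error $\nu$ is attained.*

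*(b) Assume (P) or power-only (L), so that $\hat z$ does not depend on the impedances, and suppose $\hat\Sigma\ne0$. There is a linear reparametrization $\theta$ of $w$, depending only on the tree, in which the Hessian of the loss $\frac12\mathbb E\|M(w)\hat z-y\|^2$ has all its eigenvalues $\mu_i$ between the extreme eigenvalues of $\hat\Sigma$. Let $c_i$ be the coordinates of the true parameter $\theta^*$ in an orthonormal eigenbasis. After $n\ge1$ gradient steps from zero with step size $0<\eta<2/\|\hat\Sigma\|$, the error $\mathcal E_{\rm H}(n)$ satisfies, for every $\ell\ge0$,*

$$
\mathcal E_{\rm P}^\star(\ell)-\mathcal E_{\rm H}(n)=G_\ell-Q_n,\qquad Q_n=\sum_i\mu_i(1-\eta\mu_i)^{2n}c_i^2. \tag{3}
$$

*For $\eta=1/\|\hat\Sigma\|$, we have $Q_n\le\kappa\mathcal E_0/(2en)$. Under (P), this step size also gives*

$$
Q_n\le(1-1/\kappa)^{2n}\,\frac{\mathcal E_0}{1+\tau}.
$$

*(c) Assume (P) with Gaussian injections and noise. Given $T\ge4$ independent snapshots of $(u,y)$, branchwise least squares gives weights whose expected test error is at most $\bigl(1+4\kappa^2/(T-3)\bigr)\nu$.*

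The learner of Wei et al. computes $M(w)u$, which under (P) equals $M((1+\tau)w)\hat z$. Part (a) therefore shows that their proposition holds, with the same iterates, when $2\lceil\log_2h\rceil$ is replaced by $2$ or by $4$. The respective widths are $17$ and $33$.

Under (P) with $C_\ell>0$, part (b) gives a positive gap as soon as $n>(\kappa/2)\ln(\mathcal E_0/C_\ell)$. For $\Sigma=I$, one step reaches the optimum. With the original parameters, the same problem can require $\Omega(h^2)$ steps (Appendix B).

### 3.4 Limits of Sparse Communication

The next theorem allows links between any two buses.

**Theorem 2 (Necessity of the links).** *Assume (P). Let $\Lambda\ge1$, $0<\varepsilon<1$, and $L=\lceil200\Lambda/\varepsilon\rceil$, and let $d\ge1$ be an integer. For each value of $k$ below there is a tree of the stated size:*

- *$k=2$: depth $2dL$ and fewer than $2^{2dL+1}$ buses;*
- *$k=3$: depth $L+1$ and at most $(4dL)^{8^{L+1}}$ buses;*
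- *$k=2j+1$ with $j\ge2$: at most $A_j(7L+\lambda_j(d))$ buses.*

*On this tree, the following hold for every communication graph with $\Lambda$ links per bus and all networks with width $d$ and at most $k$ rounds.*

*(a) For every choice of impedances, $\Sigma$, and $\tau$, no linear network attains error $\nu$.*

*(b) For Gaussian injections and noise with $\Sigma=I$, there are impedances for which every linear or digital network has error at least $\nu+(1-\varepsilon)(\mathcal E_0-\nu)$.*

Part (a) applies even if the links are chosen with knowledge of the impedances. In part (b), the links are fixed before the impedances are learned. No training method can then recover more than an $\varepsilon$ fraction of the predictable variance.

**Corollary 3 (Optimal tradeoff).** *Consider attaining error $\nu$ with linear networks under (P), in the worst case over grids of depth at most $h$.*

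*(a) Fix $k\ge2$ and a width $d\ge8k+1$, and allow at most $N\ge h$ nonsource buses. The required number of links per bus has the order in Table 1 whenever that expression is sufficiently large.*

*(b) With $\lceil\log_2h\rceil$ links per bus and any fixed width $d\ge33$, four rounds are necessary and sufficient for all large $h$.*

*(c) With a fixed number $\Lambda\ge12$ of links per bus and width $16\alpha(h)+1$, the least number of rounds is $2\alpha(h)+O(1)$.*

Appendices A and B prove Theorem 1. Appendix C proves Theorem 2 and Corollary 3.

## 4 Conclusion

A logarithmic number of rounds is unnecessary for optimal linear voltage prediction on radial grids. Over grids of depth $h$, the required links per bus fall from $\Theta(h)$ at three rounds to $\Theta(\log^*h)$ at four, and no other placement improves these orders. The results assume exact LinDistFlow, clean targets, and bus-specific weights, and the saving in links is asymptotic. Under local sensing, the learner is given the second moments of the loads and meters. With voltage meters we prove exact computation of the optimal estimator, but no training guarantee.

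## References

- N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.
- U. Alon and E. Yahav. On the bottleneck of graph neural networks and its practical implications. *ICLR*, 2021.
- H. Bodlaender, G. Tel, and N. Santoro. Trade-offs in non-reversing diameter. *Nordic Journal of Computing*, 1994.
- B. Chazelle. Computing on a free tree via complexity-preserving mappings. *Algorithmica*, 1987.
- K. Chou, A. Willsky, and A. Benveniste. Multiscale recursive estimation, data fusion, and regularization. *IEEE Transactions on Automatic Control*, 1994.
- F. Di Giovanni et al. On over-squashing in message passing neural networks: The impact of width, depth, and topology. arXiv:2302.02941, 2023.
- D. Dolev, C. Dwork, N. Pippenger, and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *STOC*, 1983.
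- A. Drucker and Y. Li. On the minimum depth of circuits with linear number of wires encoding good codes. arXiv:2402.00378, 2024.
- N. Govindarajan, S. Chandrasekaran, and P. Dewilde. Tree quasi-separable matrices. arXiv:2402.13381, 2024.
- C. Gupta et al. Fast dynamic programming in trees in the MPC model. arXiv:2305.03693, 2023.
- H. Le, L. Milenković, S. Solomon, and C. Than. Tree-like shortcuttings of trees. arXiv:2510.14918, 2025.
- G. Miller and J. Reif. Parallel tree contraction and its application. *FOCS*, 1985.
- E. Okoyomon and C. Goebel. BOOST-RPF: Boosted sequential trees for radial power flow. arXiv:2603.21977, 2026.
- P. Pudlák. Communication in bounded depth circuits. *Combinatorica*, 1994.
- N. Ravi. What sets the depth of a graph neural network on a power grid. arXiv:2612.00581, 2026.
- R. Raz and A. Shpilka. Lower bounds for matrix product in bounded depth circuits with arbitrary gates. *SIAM Journal on Computing*, 2003.
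- L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.
- Z. Wei, S. Bose, H. Hilmarsson, E. Carnio, and D. Suri. Mycelium: A generalizable cross-grid multi-task model for electrical distribution systems. arXiv:2609.33120, 2026.
- A. Yao. Space-time tradeoff for answering range queries. *STOC*, 1982.

## A Communication Edge Construction

In this appendix, $n$ counts the vertices of a rooted tree.

**Sweep systems.** A *sweep system of dimension $m$* has inputs $a_v,b_v\in\mathbb R^m$, fixed $m\times m$ matrices $U_v,D_v,W_v$, and equations

$$
\begin{aligned}
\sigma_v&=\sum_{c:\pi(c)=v}\sigma_c^+,&\qquad \sigma_v^+&=U_v\sigma_v+a_v,\\
\gamma_v&=\gamma_{\pi(v)}^+,&\qquad \gamma_v^+&=D_v\gamma_v+W_v\sigma_v+b_v,
\end{aligned} \tag{4}
$$

with $\gamma=0$ at the root. The first line is evaluated upward and the second downward.

A *solver* is a linear network whose initial state at $v$ is $(a_v,b_v)$ and whose final state is $(\sigma_v,\gamma_v)$. A solver can be padded to more rounds by copying its final states. The *isolated solution* on a connected set of vertices is obtained by setting all terms that enter the set from outside to zero.

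**Clusters.** A *clustering* partitions the tree into connected sets. Each cluster $C$ has a top vertex $t$ and a designated *exit* $e\in C$, possibly equal to $t$. Every edge that leaves $C$ downward must start at $e$. The components of $C\setminus\{t,e\}$ are called *pieces*.

Contracting each cluster to its top gives the *contracted tree*. Its depth is at most the original depth, and its ancestor pairs are ancestor pairs of the original tree.

The first lemma uses a standard marking argument; compare Le et al. (2025, Lemma 3.1).

**Lemma 4.** *For integers $n>s\ge1$, every rooted tree on $n$ vertices has a clustering with at most $2n/s$ clusters and pieces of size at most $s$.*

*Proof.* Repeatedly mark a deepest vertex whose remaining subtree has more than $s$ vertices, and delete that subtree. This marks between $1$ and $n/s$ vertices. Every component of unmarked vertices has size at most $s$. Close the marked set under lowest common ancestors, which at most doubles its size.

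The *spine* of a marked vertex is the upward path from it that stops just before the next marked vertex, or ends at the root. If the spines of distinct marked vertices met, both would contain their marked lowest common ancestor. Each spine contains only one marked vertex, so the spines are disjoint.

Start a cluster from each spine, with the marked vertex as its exit. Put every other vertex in its parent's cluster. An edge between clusters then joins the top of a spine to its marked parent, as required. Pieces are connected and unmarked, so they have size at most $s$. ∎

**Lemma 5.** *Suppose every sweep system of dimension $m$ has a solver with $k-2$ rounds and width $d_1$ on the contracted tree, and a solver with $k$ rounds and width $d_2$ on each piece. Then every such system on the whole tree has a solver with $k$ rounds and width $\max\{8m+d_1,d_2\}$. The only further links join each vertex to the top of its cluster. With a single cluster, no contracted solver is needed and we may take $d_1=0$.*

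*Proof.* Fix a cluster $C$ with top $t$ and exit $e$. Only two terms enter it from outside: $\gamma_C=\gamma_t$, and the sum $\sigma_C$ of $\sigma_c^+$ over the children $c$ of $e$ outside $C$.

Let $p_C\in\mathbb R^{8m}$ list $(\sigma,\gamma,\sigma^+,\gamma^+)$ at $t$ and at $e$. Let $p_C^0$ be its value in the isolated solution on $C$, and let $a_C,b_C$ be the entries of $p_C^0$ corresponding to $\sigma_t^+,\gamma_e^+$. By linearity, $p_C-p_C^0$ is a linear function of $(\sigma_C,\gamma_C)$. Upward variables do not depend on $\gamma_C$, so for fixed matrices $U_C,D_C,W_C$,

$$
\sigma_t^+=U_C\sigma_C+a_C,\qquad \gamma_e^+=D_C\gamma_C+W_C\sigma_C+b_C.
$$

Hence the pairs $(\sigma_C,\gamma_C)$ solve a sweep system of dimension $m$ on the contracted tree.

The only terms that can enter a piece of $C$ are $\gamma_t^+$, $\gamma_e^+$, and $\sigma_e^+$. The true solution on a piece is therefore its isolated solution plus a linear function of $p_C$.

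The network runs the piece solvers for all $k$ rounds. In parallel, it does the following.

1. In round $1$, each top computes $p_C^0$, which is linear in the inputs of its cluster.
2. In rounds $2,\dots,k-1$, the tops retain $p_C^0$ and run the contracted solver. Each top's state now determines $p_C$ linearly.
3. In round $k$, each vertex of a piece reads its top's state and adds the correction to its isolated solution. The vertices $t$ and $e$ read their values from $p_C$.

Tops belong to no piece, which gives the stated width. ∎

**Lemma 6.** *For $k\ge2$, there is a graph with the link counts and ancestor property of Theorem 1 on which every sweep system of dimension $m$ has a solver with $k$ rounds and width $4km$.*

*Proof.* All choices below depend only on the tree.

*Two rounds.* Use one cluster, with a centroid as its exit, and apply Lemma 5 recursively to the pieces. The width is $8m$. Each piece has at most half the vertices of its cluster, so a vertex is linked to at most $\log_2n$ tops. These tops are distinct proper ancestors, so there are also at most $h$ of them.

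*Three rounds.* For $n<81$, use two rounds. Otherwise apply Lemma 4 with $s=\lceil2\sqrt n\rceil\le n^{3/4}$. There are at most $\sqrt n$ tops. Joining all pairs of tops costs at most $n/2$ links and solves the contracted system in one round with width $2m$. Recursing on the pieces gives $O(\log\log n)$ levels, each with at most $3n/2$ links, and width $10m$. Use the sparser of this graph and the two round graph.

*Even rounds, in terms of size.* We claim that for $j\ge1$ and $x\ge0$, a tree with $n\le16A_j(x)$ has a solver with $2j$ rounds, width $8jm$, and at most $(2x+4)n$ ancestor links.

If $j=1$ or $x=0$, then $\log_2n\le x+4$, and the two round solver suffices. Otherwise use induction on $j$ and then on $x$. Put $q=A_j(x-1)$ and $s=16q$. If $n\le s$, the claim for $x-1$ applies.

If $n>s$, Lemma 4 gives at most $n/(8q)$ clusters. The contracted tree has at most $n\le16A_{j-1}(q)$ vertices. By the claim for $j-1$, it needs at most $(2q+4)n/(8q)\le n$ links. By the claim for $x-1$, the pieces need at most $(2x+2)n$ links in total. Lemma 5 adds at most $n$ more, proving the claim.

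*Even rounds, in terms of depth.* Let $j\ge2$ and $n=N+1$. If $n\le2h$, apply the claim with $x=\lambda_j(h)$. Otherwise apply Lemma 4 with $s=2h$. The contracted tree has at most $n/h$ vertices and depth at most $h$, so its two round solver uses at most $n$ links. The pieces have size at most $2h\le16A_j(\lambda_j(h))$. By the claim and Lemma 5, the total is at most $(2\lambda_j(h)+6)n$.

Odd $k\ge5$ follows by padding. ∎

## B Estimation and Learning

**Lemma 7.** *Let $m$ be as in Theorem 1. For every $w$, there is a sweep system of dimension $m$, with $(a_v,b_v)$ linear in $u_v$, such that $(M(w)\hat z)_v$ is a linear function of $(u_v,\sigma_v,\gamma_v)$.*

*Proof.* Put $\hat f_v=\sum_{i\in S_v}\hat z_i$. The prediction satisfies

$$
\hat y_v=\hat y_{\pi(v)}+w_v^{\mathsf T}\hat f_v,\qquad \hat y_0=0. \tag{5}
$$

Under (P), $\hat z=u/(1+\tau)$. Take $\sigma_v^+=\hat f_v$ and $\gamma_v^+=(\hat y_v,0)$.

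Under (L), the standard linear estimation formula shows that the best linear estimate of $(\omega,\phi)$ minimizes

$$
\|\phi\|^2+\sum_v\|\omega_v\|^2+\sum_v\bigl\|u_v-H_v(z_v;f_v;y_v;\phi)\bigr\|^2_{\Omega_v^{-1}}.
$$

Give each bus its own variables $(\omega_v,f_v,y_v,\phi_v)$. Write $z_v=Z_v\omega_v+\Gamma_v\phi_v$, use $\phi_v$ in the measurement term at $v$, and use $\phi_0$ in the first term. Attach to each $v\neq0$ the constraints

$$
f_v=z_v+\sum_{c:\pi(c)=v}f_c,\qquad y_v=y_{\pi(v)}+w_v^{*\mathsf T}f_v,\qquad \phi_v=\phi_{\pi(v)}.
$$

The root has the first constraint and $y_0=0$. At the minimizer, $f_v=\hat f_v$.

Let $\xi_v$ collect the variables and Lagrange multipliers attached to $v$. In the optimality equations, the children of $v$ are coupled only to $y_v$, $\phi_v$, and the two multipliers of its flow constraint. Let $P_v$ select these $g+3$ coordinates. The symmetric optimality system has the form

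$$
B_v\xi_v+E_vP_{\pi(v)}\xi_{\pi(v)}+P_v^{\mathsf T}\sum_{c:\pi(c)=v}E_c^{\mathsf T}\xi_c=\beta_v,
$$

where $\beta_v$ is linear in $u_v$ and $E_0=0$.

Its principal submatrix on $S_v$ is the optimality matrix of the problem restricted to that subtree, with the parent's variables set to zero. For any right-hand sides, the restricted constraints determine all other variables uniquely from the $\omega$ variables, together with $\phi_0$ when $v=0$. The constraints thus have full row rank, and the quadratic part of the objective is positive definite on their null space. This submatrix is therefore invertible.

Consequently, the Schur complements

$$
\tilde B_v=B_v-P_v^{\mathsf T}\Bigl(\sum_{c:\pi(c)=v}E_c^{\mathsf T}\tilde B_c^{-1}E_c\Bigr)P_v
$$

are invertible, by induction from the leaves. Elimination gives

$$
\xi_v=\tilde B_v^{-1}(\beta_v-P_v^{\mathsf T}\sigma_v-E_v\gamma_v),\qquad
\sigma_v^+=E_v^{\mathsf T}\tilde B_v^{-1}(\beta_v-P_v^{\mathsf T}\sigma_v),\qquad
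\gamma_v^+=P_v\xi_v.
$$

This has the form (4) with dimension $g+3$. Since $\hat f_v$ is part of $\xi_v$, one further downward coordinate implements (5). In the power-only case, $\hat f$ does not depend on $w^*$, so $w^*$ may be replaced by zero in the constraints. ∎

**Proof of Theorem 1(a).** Apply Lemma 6 to the system of Lemma 7. One extra state coordinate retains the direct contribution of $u_v$ to the output. ∎

**Proof of Theorem 1(b).** Put $\rho_v=\sum_{i\in\mathcal P_v}w_i$, with $\rho_0=0$. The $(i,j)$ block of $M(w)$ is $\rho_v^{\mathsf T}$, where $v$ is the lowest common ancestor of $i$ and $j$. For $v\ne0$, the number of ordered pairs with this ancestor is

$$
n_v=|S_v|^2-\sum_{c:\pi(c)=v}|S_c|^2\ge1.
$$

Define $\theta_v=\sqrt{n_v}\,\rho_v$. This change of variables is invertible because $w_v=\rho_v-\rho_{\pi(v)}$. Writing $M_\theta$ for $M(w)$, we have

$$
\|M_\theta\|_F=\|\theta\|. \tag{6}
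$$

Since $z-\hat z$ is uncorrelated with $u$,

$$
\mathbb E\|M_\theta\hat z-y\|^2=\nu+\operatorname{tr}\bigl(M_{\theta-\theta^*}\hat\Sigma M_{\theta-\theta^*}^{\mathsf T}\bigr)=\nu+(\theta-\theta^*)^{\mathsf T}\mathbf H(\theta-\theta^*), \tag{7}
$$

where $\mathbf H$ is the Hessian of the loss. By (6), its eigenvalues lie between the extreme eigenvalues of $\hat\Sigma$. Gradient descent gives $\theta^{(n)}-\theta^*=-(I-\eta\mathbf H)^n\theta^*$, so $\mathcal E_{\rm H}(n)=\nu+Q_n$.

We treat the comparator as Wei et al. do. With unlimited width, the physical predictors are exactly the maps $F$ whose row $i$ is supported on $\mathcal A_i$, since buses can forward every measurement they have received. The error of such a map is

$$
\nu+\sum_i(F_i-F_i^*)K(F_i-F_i^*)^{\mathsf T}.
$$

Minimizing each term over the coordinates in $\mathcal A_i$ gives the Schur complement term in (2). Hence $\mathcal E_{\rm P}^\star(\ell)=\nu+G_\ell$, which proves (3).

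Now let $\eta=1/\|\hat\Sigma\|$. For $0\le\mu\le1/\eta$,

$$
\mu(1-\eta\mu)^{2n}\le\mu e^{-2n\eta\mu}\le\frac1{2en\eta}.
$$

Also $\hat\Sigma\preceq\Sigma$, and (6) gives $\|\theta^*\|^2\le\mathcal E_0/\lambda_{\min}(\Sigma)$. Thus $Q_n\le\kappa\mathcal E_0/(2en)$. Under (P), $\hat\Sigma=\Sigma/(1+\tau)$. Then $1/\kappa\le\eta\mu_i\le1$ and $Q_0=\mathcal E_0/(1+\tau)$, which gives the geometric bound. ∎

**Proof of Theorem 1(c).** For each branch, let $\hat w_v$ be the least squares coefficient of $y_v-y_{\pi(v)}$ on $\hat f_v$. Put $\Delta_v=\hat w_v-w_v^*$. The regression noise $w_v^{*\mathsf T}(f_v-\hat f_v)$ is centered and independent of $\hat f_v$. Its variance is at most

$$
\frac{\tau}{1+\tau}\,\|\Sigma\|\,|S_v|\,\|w_v^*\|^2,
\qquad\text{while}\qquad
\operatorname{Cov}(\hat f_v)\succeq\frac{\lambda_{\min}(\Sigma)|S_v|}{1+\tau}I.
$$

The Gram matrix of the $T$ regressors is a $2\times2$ Wishart matrix. Its inverse has mean $\operatorname{Cov}(\hat f_v)^{-1}/(T-3)$. Therefore $\mathbb E\|\Delta_v\|^2\le2\tau\kappa\|w_v^*\|^2/(T-3)$.

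By Cauchy–Schwarz and $\|w_v^*\|\le2r_v+2x_v$,

$$
\begin{aligned}
\mathbb E\|M(\Delta)\|_F^2
&=\sum_{v,v'}|S_v\cap S_{v'}|^2\,\mathbb E[\Delta_v^{\mathsf T}\Delta_{v'}]\\
&\le\frac{2\tau\kappa}{T-3}\|2\mathbf R+2\mathbf X\|_F^2
\le\frac{4\tau\kappa}{T-3}\|M(w^*)\|_F^2.
\end{aligned}
$$

By (7), the expected excess test error is at most $\|\Sigma\|/(1+\tau)$ times this quantity. The result follows from

$$
\nu=\frac{\tau\mathcal E_0}{1+\tau}\ge\frac{\tau}{1+\tau}\lambda_{\min}(\Sigma)\|M(w^*)\|_F^2. \qquad ∎
$$

**Why the parameters matter.** Take a path of depth $h$ with $\Sigma=I$, $\tau=0$, and zero reactances. In the original parameters $w$, index branches by their subtree sizes. The resistance block $\mathbf H$ of the Hessian has entries $\min(a,b)^2$ for $1\le a,b\le h$. Testing on the all-ones vector gives $\|\mathbf H\|\ge h^3/6$, so every stable step size has $\eta<12/h^3$. Bernoulli's inequality gives

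$$
\frac{Q_n}{Q_0}\ge1-2n\eta\,\frac{w^{*\mathsf T}\mathbf H^2w^*}{w^{*\mathsf T}\mathbf Hw^*}.
$$

The last ratio tends to $h$ as the resistance concentrates on the final branch. For suitable positive resistances, $Q_n/Q_0\ge1-25n/h^2$. Halving the error then takes $\Omega(h^2)$ steps.

## C Lower Bounds

### C.1 A Separator at a Controlled Scale

Consider a directed graph with layers $V_0,\dots,V_k$ and arcs only from each layer to the next. Given a vertex set $X$ and sets $I\subseteq V_0$ and $O\subseteq V_k$, a *surviving path* runs from $V_0\setminus I$ to $V_k\setminus O$ and avoids $X$. The following proof uses the degree class induction of Raz and Shpilka (2003).

**Lemma 8.** *Let $j,L\ge1$ be integers, let $D\ge1$ and $n>0$, and let $\beta\ge\max\{16,D\}$ be a power of two. Suppose $k=2j+1$ and there are at most $Dn$ arcs between consecutive layers. Then there are a power of two $s$ and sets $X,I,O$ with*

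$$
|X|\le\frac n{\beta s},\qquad |I|+|O|\le\Bigl(\frac{2D}L+\frac1{2\beta}\Bigr)n,\qquad \#\{\text{surviving paths}\}\le\frac{ns}\beta. \tag{8}
$$

*If $j=1$, then $s=(2\beta)^{6\cdot8^i}$ for some $0\le i<L$. If $j\ge2$, then $s\le A_j(5L+\lambda_j(2\beta))$.*

*Proof.* Write $A_j^{(t)}$ for the $t$-fold iterate of $A_j$. Put $\Psi_0(\beta)=\beta^2$ and $\Psi_j=A_j^{(3)}$ for $j\ge1$. Let $(\mathrm H_j)$ be the assertion that, for every admissible $\beta$, (8) holds with its middle bound replaced by $n/\beta$, at some power of two $s\le\Psi_j(\beta)$. The assertion $(\mathrm H_0)$ holds with empty sets and $s=\beta^2$.

*The lemma for $j$ implies $(\mathrm H_j)$.* Take $L=4\beta^2$, which makes the middle bound at most $n/\beta$. For $j=1$,

$$
\log_2\log_2s\le12\beta^2+\log_2\log_2(2\beta)\le2^\beta.
$$

For $j\ge2$, we have $5L+\lambda_j(2\beta)\le20\beta^2+2\beta\le2^\beta\le A_j(\beta)$. In both cases $s\le\Psi_j(\beta)$.

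*The assertion $(\mathrm H_{j-1})$ implies the lemma for $j$.* Define powers of two

$$
a_0=2\beta,\qquad a_{i+1}=a_i^2\,\Psi_{j-1}(a_i^3).
$$

The *outer degree* of a vertex of $V_1$ is its number of neighbors in $V_0$. For a vertex of $V_{k-1}$, it is the number of neighbors in $V_k$. These degrees sum to at most $2Dn$. Hence, for some $i<L$, the set $Y$ of vertices with outer degree in $(a_i,a_{i+1}]$ has total outer degree at most $2Dn/L$.

Put $a=a_i$. Apply $(\mathrm H_{j-1})$ to the layers $V_1,\dots,V_{k-1}$, with $a^3$ in place of $\beta$. This gives $s\le\Psi_{j-1}(a^3)$ and sets $X',I',O'$. Let $X$ consist of $X'$ and all vertices of outer degree above $a_{i+1}$. Since $a_{i+1}\ge a^2s$,

$$
|X|\le\frac n{a^3s}+\frac{2Dn}{a^2s}\le\frac n{\beta s}.
$$

Let $I\cup O$ consist of the outer neighbors of $Y$ and the outer neighbors of those vertices of $I'\cup O'$ whose outer degree is at most $a$. Then $|I|+|O|\le2Dn/L+a\cdot n/a^3$, which gives the middle bound.

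A surviving path meets $V_1$ and $V_{k-1}$ in vertices of outer degree at most $a$ that lie outside $I'\cup O'$. Its middle part therefore survives in the smaller graph and has at most $a^2$ extensions. The number of surviving paths is at most $a^2\cdot ns/a^3\le ns/\beta$.

It remains to locate $s$. For $j=1$, we have $a_{i+1}=a_i^8$ and $s=a_i^6$, as claimed. For $j\ge2$, use $x^3\le2^x\le A_{j-1}(x)$ for $x\ge16$. With $b=A_{j-1}^{(4)}(a_i)$, this gives

$$
a_{i+1}\le a_i^2b\le b^3\le A_{j-1}^{(5)}(a_i)
$$

for every $i$. Since $a_0\le A_j(\lambda_j(2\beta))$, we obtain $s\le a_L\le A_j(5L+\lambda_j(2\beta))$. ∎

### C.2 Proof of Theorem 2

Set $\delta=\varepsilon/5$ and $D=10\Lambda$. In each tree below, every internal bus has at least two children. If there are $n$ leaves, there are at most $2n$ buses.

Pad the network to $k$ rounds and unroll it into $k+1$ layers, with one vertex for each bus and time. Counting self connections, there are at most $(2\Lambda+3)\cdot2n\le Dn$ arcs between consecutive layers. This layered graph depends only on the communication graph.

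**Choice of tree and scale.** We will find a nonroot level of the tree whose subtrees each have $s$ leaves, and sets $X,I,O$ such that

$$
d|X|\le\delta n/s,\qquad |I|+|O|\le\delta n,\qquad \#\{\text{surviving paths}\}\le\delta ns. \tag{9}
$$

For $k=2$, take the complete binary tree of depth $2dL$. Charge a middle vertex of total degree $q$ the amount $s$ if $q>s$, and $q^2/s$ otherwise. Its charges over all powers of two $s$ sum to at most $4q$. The middle degrees sum to at most $2Dn$. Thus some $s\in\{1,2,4,\dots,2^{2dL-1}\}$ has total charge at most $8Dn/(2dL)\le\delta n/d$. Let $X$ be the middle vertices of degree above $s$, and let $I=O=\varnothing$. A vertex of degree $q$ lies on at most $q^2$ paths, so (9) follows.

For odd $k$, choose a power of two $\beta\in[dL,2dL)$. Then $\beta\ge\max\{16,D,d/\delta\}$ and $2D/L\le\delta/2$, so (8) implies (9). It suffices to choose a tree containing every scale that Lemma 8 can return.

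- For $k=3$, take the tree of depth $L+1$ in which each bus at height $i+1$ has $(2\beta)^{6\cdot8^i}$ descendant leaves, for $0\le i\le L$.
- For $j\ge2$, we have $2\beta\le2^Ld$, so $\lambda_j(2\beta)\le L+\lambda_j(d)$. Take the complete binary tree with $2A_j(6L+\lambda_j(d))$ leaves.

These trees have the sizes stated in the theorem.

**Blocks and transversals.** Call the $J=n/s$ subtrees at the selected level *blocks*. They have a common number $b\ge s$ of buses. Partition their union into $b$ *transversals*, each containing one bus from every block.

For an output $i\notin O$, let $W_i$ be the set of inputs joined to it by a surviving path. Put $W_i=\varnothing$ for $i\in O$. For a transversal $\mathcal T$, define

$$
W_{\mathcal T}=I\cup\bigcup_{i\in\mathcal T}W_i.
$$

Tracing the computation backward shows that every output in $\mathcal T\setminus O$ is a function of the measurements in $W_{\mathcal T}$ and the states at $X$. This function is linear for a linear network.

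For each block $B$, let $t_B=|B\setminus W_{\mathcal T}|/b$. Define the *defect*

$$
\operatorname{def}(\mathcal T)=|\mathcal T\cap O|+\sum_B(1-t_B).
$$

The last sum is at most $|W_{\mathcal T}|/b$. Summing over the $b$ transversals and using (9) gives

$$
\sum_{\mathcal T}\operatorname{def}(\mathcal T)\le|O|+|I|+\frac{\delta ns}b\le2\delta n\le2\delta Jb. \tag{10}
$$

**Exact prediction.** Since $K\succ0$, a linear network with error $\nu$ must compute $F^*$. The active part of this matrix is $2\mathbf R/(1+\tau)$.

By (10), some transversal has defect at most $2\delta J$. For at least $(1-2\delta)J$ blocks $B$, its representative $i_B$ lies outside $O$ and there is a bus $j_B\in B\setminus W_{\mathcal T}$. Consider the submatrix with rows $i_B$ and active columns $j_B$ for these blocks. In the network, this submatrix factors through the states at $X$. Its rank is at most $d|X|\le\delta J$.

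Let $v_B$ be the top of $B$. Then

$$
\mathbf R_{i_Bj_{B'}}=\mathbf R_{v_Bv_{B'}}\quad(B\ne B'),\qquad \mathbf R_{i_Bj_B}\ge\mathbf R_{v_Bv_B}.
$$

The selected submatrix of $\mathbf R$ is thus a principal submatrix plus a nonnegative diagonal. The subtree indicators form a basis, so $\mathbf R=\sum_vr_v\mathbf 1_{S_v}\mathbf 1_{S_v}^{\mathsf T}$ is positive definite. The selected submatrix therefore has rank at least $(1-2\delta)J>\delta J$. This contradiction proves (a).

**Approximate prediction.** Set all reactances to zero. Temporarily set $r_v=1/2$ at the tops of the blocks and $r_v=0$ elsewhere. Let $\zeta_i$ be the active measurement at $i$ divided by $\sqrt{1+\tau}$. These are independent standard Gaussians, and

$$
\mathbb E[y_i\mid u]=(F^*u)_i=\frac1{\sqrt{1+\tau}}\sum_{v\in B}\zeta_v\qquad(i\in B).
$$

Voltages outside the blocks are zero. Hence $\mathcal E_0-\nu=Jb^2/(1+\tau)$, and the error of any predictor is $\nu+\mathbb E\|\hat y-F^*u\|^2$.

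Fix a transversal. Call $\zeta_v$ *hidden* if $v$ belongs to a block and lies outside $W_{\mathcal T}$. Let $\mathcal O$ consist of all other measurements and the states at $X$. For each block with $t_B>0$, put

$$
\chi_B=\frac1{\sqrt{bt_B}}\sum_{v\in B\setminus W_{\mathcal T}}\zeta_v,\qquad e_B=\mathbb E\operatorname{Var}(\chi_B\mid\mathcal O).
$$

The $\chi_B$ are independent standard Gaussians, jointly independent of the measurements in $\mathcal O$. Put $e_B=1$ when $t_B=0$. We claim that

$$
\sum_B(1-e_B)\le2d|X|\le2\delta J. \tag{11}
$$

For a linear network, subtract the contributions of the known measurements from the states. At most $d|X|$ linear forms in the hidden Gaussians remain. The number $1-e_B$ is the squared norm of the projection of $\chi_B$ onto their span. Since the $\chi_B$ are orthonormal, these squared norms sum to at most $d|X|$.

For a digital network, write $\mathsf I$ for mutual information in nats. The Gaussian maximizes entropy at a given variance, so

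$$
1-e_B\le\ln(1/e_B)\le2\,\mathsf I(\chi_B;\mathcal O).
$$

Independence of the $\chi_B$ gives $\sum_B\mathsf I(\chi_B;\mathcal O)\le\mathsf I((\chi_B)_B;\mathcal O)$. The known measurements are independent of $(\chi_B)_B$, so the right side is at most the entropy of the states, which is at most $d|X|\ln2$. This proves (11).

If the representative $i$ of $B$ is outside $O$, its output is a function of $\mathcal O$. Therefore

$$
\mathbb E\bigl(\hat y_i-(F^*u)_i\bigr)^2\ge\frac b{1+\tau}\,t_Be_B.
$$

Using $t_Be_B\ge1-(1-t_B)-(1-e_B)$ and (11), the transversal contributes at least

$$
\frac b{1+\tau}\bigl(J-\operatorname{def}(\mathcal T)-2\delta J\bigr).
$$

Summing over transversals and applying (10) yields

$$
\|\hat y-F^*u\|_{L^2}^2\ge(1-4\delta)\frac{Jb^2}{1+\tau}=(1-4\delta)\|F^*u\|_{L^2}^2.
$$

Finally, replace the zero resistances by a sufficiently small positive number. The law of $u$ is unchanged, and $F^*u$ moves by an arbitrarily small amount in $L^2$. By the triangle inequality, the last bound holds for all networks simultaneously with $1-5\delta=1-\varepsilon$ in place of $1-4\delta$. This proves (b). ∎

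### C.3 Proof of Corollary 3

All upper bounds follow from Theorem 1 with $m=2$. For (c), note that $\lambda_j(h)\le3$ when $j=\alpha(h)$. For the lower bounds, apply Theorem 2(a) with $\varepsilon=1/2$, so that $L=O(\Lambda)$.

*(a)* Let $C$ be a sufficiently large constant depending on $d$. The hard tree fits within the limits on size and depth when $\min\{h,\log N\}\ge C\Lambda$ for $k=2$, and when $\min\{h,\log\log N\}\ge C\Lambda$ for $k=3$. For $k\in\{2j,2j+1\}$ with $j\ge2$, it has fewer than $h\le N$ buses when $\lambda_j(h)>7L+\lambda_j(d)$. These conditions give the stated orders.

*(b)* With $\Lambda=\lceil\log_2h\rceil$, the hard tree for three rounds has depth $O(\log h)\le h$ for large $h$. Four rounds suffice because $2\log^*h+6\le\lceil\log_2h\rceil$ for large $h$.

*(c)* For $x\ge3$,

$$
A_{j+1}(x)=A_j(A_{j+1}(x-1))\ge A_j(2^{x-1})\ge A_j(x+1).
$$

Take $h$ large, $d=16\alpha(h)+1$, and $j=\alpha(h)-7L-1$. Iterating the inequality gives $A_j(3)\ge2^{j+2}\ge d$, so $\lambda_j(d)\le3$. The number of buses in the hard tree is then at most

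$$
A_j(7L+3)\le A_{j+7L}(3)=A_{\alpha(h)-1}(3)<h.
$$

Thus $2j+1=2\alpha(h)-O(1)$ rounds do not suffice. ∎
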